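# A tight degree bound for approximate Pólya-type representations over the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $p$ be a form of degree $d$ with values in $[0,1]$ on the standard simplex $\Delta$. De Klerk, Laurent and Parrilo showed that $p+\varepsilon$ agrees on $\Delta$ with a form having nonnegative coefficients, whose degree is bounded independently of the number of variables. We ask how far this degree can be lowered when two freedoms are granted. The constant $\varepsilon$ may be replaced by any perturbation of uniform norm at most $\varepsilon$, and the coefficients may be replaced by sums of squares of degree at most $2s$. For fixed $\varepsilon\in(0,1/2)$ and $\kappa\in(0,1)$, and for $0\le s\le d^{1-\kappa}$, we show that the optimal worst-case degree has order $d^3/(s+\log d)^2$ as $d\to\infty$. The lower bound comes from a probabilistic example in at most $d$ variables. It remains valid when the sums of squares are replaced by arbitrary forms of degree at most $2s$ that are nonnegative on $\Delta$.

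*MSC:* 90C22; 90C26; 41A29

*Keywords:* Pólya's theorem; Positive polynomial; Sum of squares of polynomials; Degree lower bound

## 1. Introduction

### 1.1. Problem definition

We study the approximation of nonnegative forms on the standard simplex

$$\Delta:=\Big\{x\in\mathbb R^n_+ \;\Big|\; \sum_{i=1}^n x_i=1\Big\}$$

by forms whose nonnegativity is evident. Set $\|g\|:=\max_{x\in\Delta}|g(x)|$. Let $\mathcal P_d$ be the set of forms $p$ of degree $d$, in any number of variables, with $0\le p\le1$ on $\Delta$. As usual, a polynomial can be made homogeneous without changing its values on $\Delta$, by multiplying its terms by powers of $\sum_i x_i$.

We write $|\beta|:=\sum_i\beta_i$ for a multi-index $\beta$, and $|y|$ for the Euclidean norm of any other vector $y$. For integers $N,s\ge0$, define the cone

$$\mathcal C(N,s):=\Big\{\sum_\beta x^\beta\sigma_\beta(x)\;\Big|\;\sigma_\beta\text{ is a sum of squares form of degree }N-|\beta|\le 2s\Big\}.\tag{1.1}$$

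Thus $\mathcal C(N,0)$ consists of the forms with nonnegative coefficients, which appear in Pólya's theorem. The case $s=1$ is due to Peña, Vera and Zuluaga [18]. For $2s\ge N$ one obtains the cone underlying the semidefinite bounds of [6, Section 3.5]; see [22].

Let $\mathcal C^+(N,s)$ denote the larger cone in which the forms $\sigma_\beta$ are only required to be nonnegative on $\Delta$. As sets of functions on $\Delta$, both cones increase with $N$.

**Definition 1.1.** $N_\varepsilon(d,s)$ is the smallest $N$ such that, for every $p\in\mathcal P_d$, some $g\in\mathcal C(N,s)$ satisfies $\|p-g\|\le\varepsilon$.

The constant $1/2$ has error at most $1/2$, so only the case $\varepsilon<1/2$ is of interest.

### 1.2. Upper bounds using Pólya's theorem and a random walk

Building on Powers and Reznick [19], De Klerk, Laurent and Parrilo [6, Theorem 1.3] bounded the error of Pólya's hierarchy independently of $n$. Their result gives $N_\varepsilon(d,0)\le d^{O(d)}/\varepsilon$, with a constant as the perturbation. The same estimates yield their PTAS for minimizing forms of fixed degree over $\Delta$. The factor $d^{O(d)}$ is inherited by recent algorithms such as those of [1].

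A better bound comes from Nesterov's random walk [17]. Given $x\in\Delta$, let $X_1,X_2,\dots$ be independent random vectors with $\mathbb P(X_l=e_i)=x_i$, and set

$$\bar X_k:=\frac1k(X_1+\dots+X_k).\tag{1.2}$$

Then $\mathbb E\,p(\bar X_k)$ is the Bernstein approximation of $p$ (see [7]), and it lies in $\mathcal C(k,0)$. It is also a polynomial of degree less than $d$ in $1/k$. Zhandry [21] proved that such a polynomial, if it takes values in $[0,1]$ for all $k$, is within $O(d^3/k)$ of its limit. Hence

$$N_\varepsilon(d,s)\le N_\varepsilon(d,0)=O(d^3/\varepsilon).\tag{1.3}$$

Squares of high degree do much better. Indeed, $p$ is close to $R(p)^2$ when the polynomial $R$ approximates the square root, so $N_\varepsilon(d,s)=O_\varepsilon(d)$ once $s$ is a sufficiently large multiple of $d$. See Lasserre [13] for other approximations by sums of squares.

### 1.3. Lower bounds in one variable

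Approximation by polynomials with positive coefficients goes back to Lorentz [15]; see [9] for the cube. His derivative estimates show that degree of order $d^2$ is needed to approximate a shifted Chebyshev polynomial on an interval. Thus $N_\varepsilon(d,0)=\Omega(d^2)$ for fixed $\varepsilon<1/2$, and we know of no better published lower bound.

One might expect $2$ to be the correct exponent. Chailloux [5] used Zhandry's method to simulate quantum query algorithms for permutation-invariant problems at cubic cost, and Huang et al. [11] have since reduced that cost to quadratic.

### 1.4. Main results of this paper

Our main result is an example for which no approximation is appreciably better than the constant $1/2$.

**Theorem 1.2.** *For every $\kappa\in(0,1)$ there are $c>0$ and $d_0$ with the following property. If $d\ge d_0$ and $0\le s\le d^{1-\kappa}$, then some $p\in\mathcal P_d$ in at most $d$ variables satisfies*

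$$\|p-g\|\ge\frac12-d^{-1/3}\quad\text{for all } g\in\mathcal C^+(N,s)\text{ with }N\le\frac{c\,d^3}{(s+\log d)^2}.$$

The order of this bound cannot be improved, whatever the number of variables.

**Theorem 1.3.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ such that*

$$N_\varepsilon(d,s)\le\frac{C_\varepsilon d^3}{(s+\log d)^2}\qquad(d\ge2,\ 0\le s\le d).$$

*Moreover, there is an absolute constant $C$ such that, for $d\ge2$, every $p\in\mathcal P_d$ is within $d^{-1/7}$ of $\mathcal C(N,0)$ when $N\ge Cd^3/\log^2d$.*

**Corollary 1.4.** *Fix $\varepsilon\in(0,1/2)$ and $\kappa\in(0,1)$. As $d\to\infty$, uniformly for $0\le s\le d^{1-\kappa}$,*

$$N_\varepsilon(d,s)=\Theta\Big(\frac{d^3}{(s+\log d)^2}\Big).$$

For nonnegative coefficients, the best perturbation therefore saves a factor of order exactly $\log^2d$ over (1.3). The worst-case error falls from $1/2-o(1)$ to $o(1)$ within a constant factor in the degree. Squares of degree $O(\log d)$ save at most a further constant factor. Beyond that point the saving is quadratic in the degree of the squares. Consequences for the bounds of [6] are given in Section 3.

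## 2. Approximate representations on the simplex: Proofs

Write $B_\gamma(x):=\frac{|\gamma|!}{\gamma!}x^\gamma$, so that $\sum_{|\gamma|=N}B_\gamma=1$ on $\Delta$. For a form $g=\sum_{|\gamma|=N}c_\gamma B_\gamma$, set $L_g:=\max_\gamma|c_\gamma|$, as in [6]. We use the following known inequalities.

- *Bernstein* (see [2]). Let $F$ be a finite linear combination of functions $e^{i\omega t}$ with real $|\omega|\le\Omega$. Then $\sup_{\mathbb R}|F'|\le\Omega\sup_{\mathbb R}|F|$.
- *Markov.* A polynomial $\varphi$ of degree at most $d$ satisfies $\max_{[0,1]}|\varphi'|\le2d^2\max_{[0,1]}|\varphi|$.
- *Gaussian isoperimetry* (see [3]). If a standard Gaussian vector lies in a closed set with probability at least $1/2$, then its distance to that set exceeds $t$ with probability at most $e^{-t^2/2}$.
- *Efron–Stein* (see [3]). If $f$ is a function of independent variables $X_l$, and $f_l$ is a function of the variables other than $X_l$, then $\operatorname{Var}f\le\sum_l\mathbb E(f-f_l)^2$.
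- *Carbery–Wright* [4]. There is an absolute constant $C_0\ge1$ such that, for every log-concave probability measure, every polynomial $\sigma$ of degree at most $l$ and every $q\ge1$,
$$\|\sigma\|_{L^q}\le(C_0q)^l\|\sigma\|_{L^1}.\tag{2.1}$$

### 2.1. Separating a form from the cones $\mathcal C^+(N,s)$

Theorem 1.2 follows from the existence of a separating functional.

**Theorem 2.1.** *Fix $\kappa\in(0,1)$. There is $c\in(0,1]$ such that the following holds for all large $d$ and all real $k$ with $\log d\le k\le2d^{1-\kappa}$. There exist $p\in\mathcal P_d$ in at most $d$ variables and a linear functional $\Lambda$ of norm at most $1$ on the continuous functions on $\Delta$ such that, for all $N\le cd^3/k^2$:*

(i) $\Lambda(p)\ge\frac12-O_\kappa(d^{-1/2})$;

(ii) $|\Lambda(g)|\le e^{-k}\|g\|$ *for all $g\in\mathcal C^+(N,s)$ with $s\le k$;*

(iii) $|\Lambda(g)|\le e^{-k}L_g$ *for all forms $g$ of degree $N$.*

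**Proof of Theorem 1.2.** Take $k:=s+\log d$. We may assume that $\|p-g\|\le1/2$, so that $\|g\|\le3/2$. Then

$$\|p-g\|\ge\Lambda(p)-\Lambda(g)\ge\tfrac12-O_\kappa(d^{-1/2}).\qquad\square$$

The functional $\Lambda$ will be a difference of two measures with almost equal moments, a device familiar from statistical lower bounds [14,20]. The interplay between dimension and smoothness is similar to that in the estimation of smooth functionals [12].

The construction rests on three propositions. The first provides a form of low degree on a sphere. Set $b:=\sin(\pi/34)<1/10$.

**Proposition 2.2.** *There is an absolute constant $C_1$ such that the following holds for all large $m$ and $\log m\le K\le m$. Let $\nu$ be the uniform probability measure on the unit sphere $S$ of $\mathbb R^m$. Let $W$ be a set of at most $e^{m^2/4}$ measurable functions $w:S\to[0,40^m]$ with $\int w\,d\nu\le1$, and let $w_0\in W$. Then there exist a form $T$ of degree $j\le C_1K$ with $|T|\le1$ on $S$, and positive continuous functions $\psi_\pm$ on $S$, such that*

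$$\Big|\int(\psi_\pm-1)w\,d\nu\Big|\le e^{-K}\quad(w\in W),\tag{2.2}$$

$$\int|T\mp b|\,\psi_\pm w_0\,d\nu\le\frac4{\sqrt m}\int w_0\,d\nu.\tag{2.3}$$

The other two concern Dirichlet measures. Fix an integer $a\ge16$. For $\gamma\in\mathbb Z_+^n$, let $D_\gamma$ be the probability measure on $\Delta$ with density proportional to $\prod_ix_i^{a+\gamma_i-1}$, and put $D:=D_0$. These measures are log-concave, and

$$x^\gamma\,dD_\beta=\Big(\int x^\gamma\,dD_\beta\Big)\,dD_{\beta+\gamma}.\tag{2.4}$$

Set $m:=n-1$ and $u:=(1,\dots,1)/\sqrt n$. Let $\Pi$ be the orthogonal projection onto $u^\perp\cong\mathbb R^m$. For $x\in\Delta$, define

$$z(x):=(\sqrt{x_1},\dots,\sqrt{x_n}),\qquad y(x):=\Pi z(x),$$

and put $\theta(x):=y(x)/|y(x)|$ when $y(x)\ne0$. Finally, set $\rho_0:=2/\sqrt a$.

**Proposition 2.3.** *Let $n$ be large and $|\gamma|\le3na$. On the ball $\{y\in u^\perp:|y|\le\rho_0\}$, the law of $y(x)$ under $D_\gamma$ has density at most $40^m$ with respect to the uniform probability measure of that ball.*

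**Proposition 2.4.** *Let $f$ be a bounded measurable function with $|\int f\,dD_\gamma|\le\delta$ for all $|\gamma|\le3na$. Let $|\beta|\le na$, and let $\sigma$ be a polynomial of degree at most $2s\le na$ that is nonnegative on $\Delta$. Then*

$$\Big|\int f\sigma\,dD_\beta\Big|\le\delta\,(10C_0)^{2s}\int\sigma\,dD_\beta.$$

**Proof of Theorem 2.1.** Throughout, $d$ is large and implied constants may depend on $\kappa$. Since $k\ge\log d$, there is an absolute constant $C_2\ge1$ for which $K:=C_2k$ satisfies

$$4d\,(10C_0)^{2k}e^{-K}\le e^{-k}.\tag{2.5}$$

Choose an absolute constant $c_1\in(0,1]$ with $340\pi C_1C_2\sqrt{c_1}\le1/6$, and set

$$\ell:=\lceil1/\kappa\rceil,\qquad n:=\lfloor d/(20\ell)\rfloor,\qquad a:=\lfloor c_1d^2/k^2\rfloor.$$

Then $a=\Omega(d^{2\kappa})$ and $\log m\le K\le m$. Also $na\ge cd^3/k^2$ for $c:=c_1/(40\ell)$. We prove the assertions for all $N\le na$.

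*Step (1): Choosing a thin shell.* Define

$$H(t):=\frac{\int_{-1}^t(1-\tau^2)^{\ell-1}d\tau}{\int_{-1}^1(1-\tau^2)^{\ell-1}d\tau},\qquad h(t):=H\big(\sin(\tfrac\pi2\sqrt n\,t)\big).$$

The polynomial $H$ has degree $2\ell-1$, and $1-H(t)=O((1-t)^\ell)$ on $[-1,1]$. For real $t$ we therefore have

$$0\le h(t)\le1,\qquad h(t)+h(-t)=1,\qquad 1-h(t)=O\big((\sqrt n\,t-1)^{2\ell}\big).\tag{2.6}$$

Under $D$, we have $\mathbb E(nx_i-1)^2=(n-1)/(na+1)\le1/a$. Moreover, $|\sqrt n\,z_i-1|\le|nx_i-1|$. Using (2.1) with $l=1$ for the second estimate, we obtain

$$\mathbb E|y|^2\le\mathbb E|z-u|^2\le\frac1a,\qquad\mathbb E\sum_i(1-h(z_i))=O(na^{-\ell})=O(1/d).$$

Hence $|y|>\rho_0$ has probability at most $1/4$. By Proposition 2.3, $|y|\le\rho_0/80$ has probability at most $2^{-m}$. So, with probability at least $1/2$,

$$\rho_0/80<|y|\le\rho_0\quad\text{and}\quad\sum_i(1-h(z_i))\le d^{-1/2}.\tag{2.7}$$

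Divide $[\rho_0/80,\rho_0]$ into $d$ equal intervals. One of them yields a number $\rho\ge\rho_0/80$ and a set $\Xi\subseteq\Delta$ with $D(\Xi)\ge1/(2d)$, on which (2.7) holds and

$$\rho\le|y|\le(1+80/d)\rho.\tag{2.8}$$

*Step (2): Defining the functional.* For $|\gamma|\le3na$, restrict $D_\gamma$ to $\Xi$ and take its image under $\theta$. By Proposition 2.3, this image has a density $w_\gamma\le40^m$ with respect to $\nu$. There are at most $(3na+1)^n\le e^{m^2/4}$ such densities. Proposition 2.2, with $w_0$ corresponding to $\gamma=0$, now gives $T$ and $\psi_\pm$.

Define measures on $\Delta$ by

$$d\mu_\pm:=\frac{\psi_\pm(\theta(x))\,\mathbf 1_\Xi(x)}{D(\Xi)}\,dD.$$

By (2.2) and (2.5), $|\mu_\pm(\Delta)-1|\le1/d$. Set

$$\Lambda(g):=\frac{\int g\,d\mu_+-\int g\,d\mu_-}{\mu_+(\Delta)+\mu_-(\Delta)}=:\int gf\,dD.$$

This functional has norm at most $1$. By (2.2),

$$\Big|\int f\,dD_\gamma\Big|\le\delta:=4d\,e^{-K}\qquad(|\gamma|\le3na).$$

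Together with (2.4), this gives $|\Lambda(B_\gamma)|\le\delta\int B_\gamma\,dD$. Summing over $|\gamma|=N$ proves (iii).

For $g=\sum_\beta x^\beta\sigma_\beta\in\mathcal C^+(N,s)$, relation (2.4) and Proposition 2.4 give

$$|\Lambda(g)|\le\delta(10C_0)^{2s}\sum_\beta\int x^\beta\sigma_\beta\,dD=\delta(10C_0)^{2s}\int g\,dD.$$

In view of (2.5), this proves (ii).

*Step (3): Building an even function.* Let $\Phi(t):=\sin(17\arcsin t)$. This is a polynomial of degree $17$, with $|\Phi|\le1$ on $[-1,1]$ and $\Phi(\pm b)=\pm1$. Put $\omega:=\pi/(2\rho)\le20\pi\sqrt a$. For $z\in\mathbb R^n$, define

$$v(z):=\frac{\sin(\omega|\Pi z|)}{|\Pi z|}\,\Pi z,\qquad F(z):=\Phi\big(T(v(z))\big),$$

$$\tilde F(z):=\sum_{\xi\in\{\pm1\}^n}F(\xi_1z_1,\dots,\xi_nz_n)\prod_{i=1}^nh(\xi_iz_i).$$

These functions are entire, because $\sin(\omega r)/r$ is an entire function of $r^2$. As $|v|\le1$ on $\mathbb R^n$, we have $|F|\le1$ there. By (2.6), the weights $\prod_ih(\xi_iz_i)$ are nonnegative and sum to $1$. Thus $|\tilde F|\le1$ on $\mathbb R^n$. Moreover, $\tilde F$ is even in each variable.

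Let $x\in\Xi$ and $z=z(x)$. By (2.7), the weight of $\xi=(1,\dots,1)$ is at least $1-d^{-1/2}$. By (2.8) and $j\le d$,

$$T(v(z))=T(\theta(x))\sin^j(\omega|y(x)|)=T(\theta(x))+O(1/d).$$

Therefore,

$$\tilde F(z(x))=\Phi\big(T(\theta(x))\big)+O(d^{-1/2})\qquad(x\in\Xi).\tag{2.9}$$

*Step (4): Truncating to degree $d$.* Fix a unit vector $z$ and consider $t\mapsto\tilde F(tz)$. This is a finite linear combination of exponentials with real frequencies. The factors $h$ contribute frequencies of absolute value at most

$$(2\ell-1)\frac\pi2\sqrt n\sum_i|z_i|\le\pi\ell n\le d/6.$$

The factor $F$ contributes at most $17j\omega$, which is at most $d/6$ by the choice of $c_1$. By Bernstein's inequality, the Taylor polynomial of $\tilde F$ of order $2d$ at the origin differs from $\tilde F$ on the unit sphere by at most

$$\frac{(d/3)^{2d+1}}{(2d+1)!}\le4^{-d}.$$

This Taylor polynomial is even in each variable, so it equals $q(z_1^2,\dots,z_n^2)$ with $\deg q\le d$. Let $p$ be the form of degree $d$ that agrees on $\Delta$ with

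$$\frac12+\frac{q(x)}{2(1+4^{-d})}.$$

Then $p\in\mathcal P_d$. Since $\Phi$ is Lipschitz on $[-1,1]$, relations (2.3) and (2.9) give

$$\int p\,d\mu_+=1+O(d^{-1/2}),\qquad\int p\,d\mu_-=O(d^{-1/2}).$$

This proves (i). $\square$

#### 2.1.1. Proof of Proposition 2.2

We start with a second moment calculation of the kind used for spiked Gaussian tensors [16]. Its failure probability is too large for a union bound over $W$. We then reduce that probability by applying concentration on a single convex set, which does not depend on $w$.

Define the absolute constant $\eta$ by $2\eta^{1/5}=40^{-2}e^{-12}$, and set

$$j:=\lceil12K/\eta\rceil,\qquad t:=\tfrac12\sqrt{m\log j},\qquad\delta:=e^{-5K}.$$

For large $m$ we have $t\le m\le e^K$, and hence

$$(1-\eta)^j\le e^{-12K},\qquad t^2e^{-12K}\le\delta^2.\tag{2.10}$$

Let $G$ be a standard Gaussian vector in $(\mathbb R^m)^{\otimes j}$. Put

$$X(\theta):=\langle G,\theta^{\otimes j}\rangle,\qquad\psi_\pm:=e^{\pm tX-t^2/2},\qquad T:=bX/t.$$

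For $\theta,\theta'\in S$, write $R:=\langle\theta,\theta'\rangle$. Then $\mathbb E\psi_+(\theta)=1$ and $\mathbb E\psi_+(\theta)\psi_+(\theta')=e^{t^2R^j}$.

*Step (1): Bounding the contribution of nearly parallel pairs.* Set $r:=1-|R|$. Since $\log j=\log(1/r)+\log(jr)$, we have

$$|R|^j\log j\le e^{-jr}\log j\le1+\log(1/r).$$

Under $\nu\times\nu$, the density of $R$ is at most $\sqrt m\,(1-R^2)^{(m-3)/2}$. Thus, for large $m$,

$$I:=\iint_{|R|>1-\eta}e^{t^2|R|^j}d\nu\,d\nu\le2\sqrt m\int_0^\eta(e/r)^{m/4}(2r)^{(m-3)/2}dr\le2^m\eta^{m/5}.$$

Consequently,

$$40^{2m}I\le e^{-12m}\le e^{-12K}.\tag{2.11}$$

Let $Z_w(G):=\int\psi_+w\,d\nu$, so that $\mathbb EZ_w=\int w\,d\nu\le1$. Splitting the integral at $|R|=1-\eta$ and using (2.10) and (2.11), we get

$$\operatorname{Var}Z_w=\iint(e^{t^2R^j}-1)\,w(\theta)w(\theta')\,d\nu\,d\nu\le3\delta^2.\tag{2.12}$$

*Step (2): Treating all $w$ simultaneously.* The function

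$$Y(G):=\iint_{|R|>1-\eta}\psi_+(\theta)\psi_+(\theta')\,d\nu\,d\nu$$

is convex in $G$ and has mean at most $I$. Hence $\mathcal K:=\{Y\le20I\}$ is a closed convex set of probability at least $0.95$. On $\mathcal K$,

$$\begin{aligned}|\nabla Z_w|^2&=t^2\iint R^j\,\psi_+(\theta)\psi_+(\theta')w(\theta)w(\theta')\,d\nu\,d\nu\\&\le t^2e^{-12K}Z_w^2+20t^2\,40^{2m}I\le20\delta^2(1+Z_w)^2.\end{aligned}$$

So $\log(1+Z_w)$ is $5\delta$-Lipschitz on $\mathcal K$.

By (2.12), the set $\mathcal K_w:=\mathcal K\cap\{|Z_w-\mathbb EZ_w|\le3\delta\}$ has probability greater than $1/2$. By Gaussian isoperimetry, $G$ is within distance $m$ of every $\mathcal K_w$, except with probability at most $e^{-m^2/4}$. If this happens and $G\in\mathcal K$, then for all $w\in W$,

$$|Z_w(G)-\mathbb EZ_w|\le3\delta+3(e^{5m\delta}-1)\le33m\delta\le e^{-K}.$$

The same argument applies to $-G$. Thus (2.2) fails with probability at most $0.1+o(1)$.

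*Step (3): Controlling the values of $T$.* The sphere has a $1/(4j)$-net with at most $(1+8j)^m\le j^{2m}$ points. Every point of $S$ is within angle $1/(2j)$ of this net. Bernstein's inequality on great circles shows that $\max_S|X|$ is at most twice the maximum of $|X|$ over the net. The latter exceeds $5t$ with probability at most $2j^{2m}e^{-25t^2/2}=o(1)$. Outside this event, $|T|\le10b\le1$ on $S$.

For fixed $\theta$, weighting by $\psi_\pm(\theta)$ turns $X(\theta)$ into a normal variable with mean $\pm t$ and variance $1$. So $\mathbb E(|X\mp t|\psi_\pm)\le1$. With probability at least $0.9$, both signs therefore satisfy

$$\int|X\mp t|\,\psi_\pm w_0\,d\nu\le20\int w_0\,d\nu.$$

This implies (2.3), because $20b/t\le4/\sqrt m$. The total failure probability is at most $0.2+o(1)$, so a suitable $G$ exists. $\square$

#### 2.1.2. Proof of Proposition 2.3

Put $\alpha_i:=a+\gamma_i$ and $A:=\sum_i\alpha_i\le4na$. By Stirling's bounds, $r^{\alpha_i-1/2}e^{-r}\le\Gamma(\alpha_i)$ for all $r\ge0$, and $\Gamma(A)\le3A^{A-1/2}e^{-A}$. Taking $r=Ax_i$ and multiplying over $i$ gives

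$$\Gamma(A)\prod_i\frac{x_i^{\alpha_i-1/2}}{\Gamma(\alpha_i)}\le3A^{m/2}.$$

The left-hand side is the density of $D_\gamma$ with respect to $\prod_ix_i^{-1/2}dx_1\cdots dx_m$. In the coordinates $z$, the latter measure is $2^m$ times surface measure. In the coordinates $y$, it is $2^m(1-|y|^2)^{-1/2}dy$.

As $\rho_0\le1/2$, the Lebesgue density of $y$ on our ball is at most $6\cdot2^m(4na)^{m/2}$. The ball has volume at most $(2\pi e/m)^{m/2}(4/a)^{m/2}$. The product of these two bounds is at most $10\cdot34^m\le40^m$ for large $m$. $\square$

#### 2.1.3. Proof of Proposition 2.4

Set $M:=2na$ and $A:=na+|\beta|\le M$. Consider the Bernstein–Durrmeyer operator (cf. [8])

$$\mathcal M\varphi:=\sum_{|\gamma|=M}B_\gamma\int\varphi\,dD_{\beta+\gamma}.$$

By (2.4), it is self-adjoint on $L^2(D_\beta)$. By assumption, $|\mathcal Mf|\le\delta$ on $\Delta$.

We recall its spectrum, writing $r^{\overline l}$ and $r^{\underline l}$ for rising and falling factorials. For a multi-index $\alpha$ with $|\alpha|=l$,

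$$\int x^\alpha dD_{\beta+\gamma}=\frac{\prod_i(a+\beta_i+\gamma_i)^{\overline{\alpha_i}}}{(A+M)^{\overline l}},\qquad\sum_{|\gamma|=M}B_\gamma(x)\prod_i\gamma_i^{\underline{\alpha_i}}=M^{\underline l}x^\alpha\quad(x\in\Delta).$$

Hence $\mathcal Mx^\alpha$ equals $\lambda_lx^\alpha$ plus terms of lower degree, where $\lambda_l:=M^{\underline l}/(A+M)^{\overline l}$. For $l\le M/2$ we have $\lambda_l\ge5^{-l}$.

Thus $\mathcal M$ preserves the polynomial functions of degree at most $2s$ on $\Delta$, and its eigenvalues on that space are at least $5^{-2s}$. We can therefore write $\sigma=\mathcal M\varphi$ with $\|\varphi\|_{L^2}\le5^{2s}\|\sigma\|_{L^2}$. By (2.1),

$$\Big|\int f\sigma\,dD_\beta\Big|=\Big|\int(\mathcal Mf)\varphi\,dD_\beta\Big|\le\delta\,5^{2s}\|\sigma\|_{L^2}\le\delta(10C_0)^{2s}\|\sigma\|_{L^1}.$$

Since $\sigma\ge0$ on $\Delta$, the result follows. $\square$

### 2.2. Constructing approximations from Pólya's coefficients

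We now prove Theorem 1.3. Let $p$ be a form of degree $d$ with $\|p\|\le1$, and let $P$ be the symmetric $d$-linear form with $P(x,\dots,x)=p(x)$. For $N\ge d$ and the vectors $X_l$ from (1.2), set

$$U_N:=\operatorname{avg}P(X_{l_1},\dots,X_{l_d}),$$

where the average is over all tuples of distinct indices in $\{1,\dots,N\}$. Then $\mathbb EU_N=p(x)$, and $U_N$ depends only on $\beta:=X_1+\dots+X_N$. Hence $U_N$ is the coefficient of $B_\beta$ in $(\sum_ix_i)^{N-d}p$. These are the numbers minimized in [6, (2.3)].

We need two facts about them. The first bounds their variance.

**Proposition 2.5.** *Let $\ell$ be an integer with $1\le\ell\le d$, and let $N\ge8d^3/\ell^2$. Then $|U_N|\le e^{10\ell}$ and, for every $x\in\Delta$,*

$$\operatorname{Var}U_N\le16\,e^{20\ell}\,d^{8/3}/N.$$

The second shows that letting the coefficients depend polynomially on $x$ reduces the error geometrically.

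**Proposition 2.6.** *For $N\ge d$ and $s\ge0$, there are polynomials $Q_\beta$ $(|\beta|=9N)$ of degree at most $s$ such that, for every $x\in\Delta$,*

$$\sum_{|\beta|=9N}B_\beta(x)\big(Q_\beta(x)-p(x)\big)^2\le4^{-s}\operatorname{Var}U_N.$$

**Proof of Theorem 1.3.** Choose a polynomial $R$, depending only on $\varepsilon$, with $|R(t)|\le1$ and $|R(t)^2-t|\le\varepsilon/2$ on $[0,1]$. Given $p\in\mathcal P_d$, let $q$ be the form of degree $d':=d\deg R$ that equals $R(p)$ on $\Delta$. For a constant $A\ge8$, set

$$\ell:=\Big\lceil\frac{s+\log d}{66}\Big\rceil\le d,\qquad N:=\Big\lceil\frac{Ad'^3}{\ell^2}\Big\rceil.$$

Apply both propositions to $q$, and let $g:=\sum_\beta B_\beta Q_\beta^2$. After homogenizing the $Q_\beta$, we have $g\in\mathcal C(9N+2s,s)$. The triangle inequality in $L^2$ gives, on $\Delta$,

$$\big|\sqrt g-|q|\big|\le2^{-s}\cdot4e^{11\ell}d^{-1/6}A^{-1/2}\le4e^{11}A^{-1/2}.$$

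Choose $A$ so that the right-hand side is at most $\varepsilon/6$. Then $\|g-q^2\|\le\varepsilon/2$, and so $\|g-p\|\le\varepsilon$. Since $s\le d$, the degree $9N+2s$ is $O_\varepsilon(d^3/(s+\log d)^2)$.

For the last assertion, apply Proposition 2.5 to $p$ itself, with $\ell:=\lceil(\log d)/500\rceil$ and $N\ge16e^{22}d^3/\ell^2$. The form $g(x):=\mathbb E|U_N|$ has nonnegative coefficients, and

$$|g(x)-p(x)|\le(\operatorname{Var}U_N)^{1/2}\le d^{11/500-1/6}\le d^{-1/7}.\qquad\square$$

#### 2.2.1. Proof of Proposition 2.5

*Step (1): Extrapolating from reciprocals of integers.* We adapt Zhandry's interpolation argument [21] to nodes that stay away from $0$. We claim that there are integers $k_0,\dots,k_d\in[1,N]$ and weights $\lambda_i$ such that

$$f(0)=\sum_{i=0}^d\lambda_if(1/k_i)\quad\text{whenever }\deg f\le d,\qquad\sum_{i=0}^d|\lambda_i|\le e^{10\ell}.\tag{2.13}$$

Set $r_i:=\ell^2+i\max(i,\ell)$, $J_i:=8d^3/r_i$ and $k_i:=\lfloor J_i\rfloor$. For $i\ne l$ and $\mu:=\max(i,l,\ell)\le d$, we have $|r_i-r_l|\ge\mu|i-l|$ and $r_l\le2\mu^2$. Thus

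$$\frac1{|J_i-J_l|}=\frac{r_ir_l}{8d^3|r_i-r_l|}\le\frac{r_i}{4d^2}\le\frac12.$$

So the $k_i$ are distinct. Since $|k_i-k_l|\ge|J_i-J_l|-1$, the Lagrange weights satisfy

$$|\lambda_i|=\prod_{l\ne i}\frac{k_i}{|k_i-k_l|}\le e^{r_i/(2d)}\prod_{l\ne i}\frac{r_l}{|r_l-r_i|}.$$

As $r_l\le l^2+2\ell^2$, the exponential factor is at most $e^{i^2/(2d)+\ell}$. The product formula for $\sinh$ gives

$$\prod_{l\ne i}r_l\le\frac{r_0}{r_i}\,d!^2\prod_{l\ge1}\Big(1+\frac{2\ell^2}{l^2}\Big)\le\frac{r_0}{r_i}\,d!^2e^{5\ell}.$$

The ratio $|l^2-i^2|/|r_l-r_i|$ is always at most $2$. For $l\ge2\ell$, it equals $1$ if $i\ge\ell$, and it is at most $1+\ell^2/(3l^2)$ otherwise. Therefore

$$\prod_{l\ne i}|r_l-r_i|\ge e^{-2\ell}\prod_{l\ne i}|l^2-i^2|\ge\tfrac12e^{-2\ell}(d-i)!\,(d+i)!\ge\tfrac12e^{-2\ell}d!^2e^{i^2/(2d)}.$$

Altogether, $|\lambda_i|\le2e^{8\ell}\ell^2/(\ell^2+i^2)$. These bounds sum to at most $6\ell e^{8\ell}\le e^{10\ell}$, which proves (2.13).

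*Step (2): Expressing $U_N$ through values of $p$.* For $k\le N$, let $G_k$ be the average of $p(\frac1k\sum_{l\in I}X_l)$ over all $k$-subsets $I$ of $\{1,\dots,N\}$. Multilinear expansion gives

$$G_k=k^{-d}\sum_\tau k^{\underline{\#\tau}}\,P_\tau.$$

Here $\tau$ runs over the partitions of $\{1,\dots,d\}$ and $\#\tau$ is the number of blocks. The number $P_\tau$ is the average of $P(X_{l_1},\dots,X_{l_d})$ over the tuples in $\{1,\dots,N\}^d$ whose pattern of equal indices is $\tau$.

Thus $G_k$ is a polynomial in $1/k$ of degree less than $d$, with constant term $U_N$. By (2.13), $U_N=\sum_i\lambda_iG_{k_i}$. As $|G_k|\le1$, we get $|U_N|\le e^{10\ell}$.

Hoeffding's variance bound for U-statistics [10] states that $\operatorname{Var}G_k\le\frac kN\operatorname{Var}p(\bar X_k)$. It therefore remains to show that

$$k\operatorname{Var}p(\bar X_k)\le16d^{8/3}\qquad(k\ge1).\tag{2.14}$$

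*Step (3): Bounding the variance along the walk.* For $k\le d^{8/3}$, (2.14) follows from $\|p\|\le1$. Assume $k>d^{8/3}$, so that $k\ge2$.

By Bernstein's inequality, the tangential gradient of $p(z_1^2,\dots,z_n^2)$ on the unit sphere has norm at most $2d$. Equivalently,

$$\sum_iw_i\langle\nabla p(w),e_i-w\rangle^2\le d^2\qquad(w\in\Delta).\tag{2.15}$$

Let $w:=\bar X_k$, and let $w^{(l)}$ be the mean of the $k-1$ vectors other than $X_l$. The polynomial $\varphi(t):=p(w^{(l)}+t(X_l-w^{(l)}))$ satisfies $|\varphi''|\le4d^4$ on $[0,1]$, by Markov's inequality. Expanding it at $t=1/k$ gives

$$|p(w)-p(w^{(l)})|\le\frac{|\langle\nabla p(w),X_l-w\rangle|}{k-1}+\frac{2d^4}{k^2}.$$

Exactly $kw_i$ of the vectors $X_l$ equal $e_i$. Hence (2.15) and the Efron–Stein inequality yield

$$\operatorname{Var}p(\bar X_k)\le\frac{2kd^2}{(k-1)^2}+\frac{8d^8}{k^3}\le\frac{8d^2}k+\frac{8d^8}{k^3}.$$

This implies (2.14). $\square$

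#### 2.2.2. Proof of Proposition 2.6

Use $9N$ vectors $X_l$ and, for complex $t$, set

$$U(t):=\operatorname{avg}P\big(x+t(X_{l_1}-x),\dots,x+t(X_{l_d}-x)\big),$$

again averaging over distinct indices. Then $U(t)=p(x)+\sum_{i=1}^dt^iH_i$, where

$$H_i:=\binom di\binom{9N}i^{-1}\sum_{|I|=i}P\big((X_l-x)_{l\in I},x,\dots,x\big).$$

Terms belonging to different sets $I$ are orthogonal, since $\mathbb E(X_l-x)=0$. Hence $\mathbb EH_i^2=a_i/\binom{9N}i$, where $a_i\ge0$ does not depend on the number of vectors. The same expansion with $N$ vectors shows that $\operatorname{Var}U_N=\sum_ia_i/\binom Ni$. As $\binom{9N}i\ge9^i\binom Ni$,

$$\mathbb E|U(t)-p(x)|^2\le\operatorname{Var}U_N\qquad(|t|\le3).\tag{2.16}$$

Now expand at $t=1$, writing $U(1-\tau)=\sum_{i\ge0}V_i\tau^i$. The arguments of $P$ become $X_l+\tau(x-X_l)$. So, for fixed $\beta=\sum_lX_l$, the coefficient $V_i$ is a polynomial in $x$ of degree at most $i$.

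Cauchy's formula on the circle $|\tau|=2$, together with (2.16), gives $\|V_i\|_{L^2}\le2^{-i}(\operatorname{Var}U_N)^{1/2}$ for $i\ge1$. Also $\sum_iV_i=U(0)=p(x)$. Thus $Q_\beta:=V_0+\dots+V_s$ satisfies

$$\|Q_\beta-p(x)\|_{L^2}\le\sum_{i>s}\|V_i\|_{L^2}\le2^{-s}(\operatorname{Var}U_N)^{1/2}.$$

The value $\beta$ occurs with probability $B_\beta(x)$, so this is the asserted inequality. $\square$

## 3. Concluding remarks

### 3.1. On the lower bounds for $p_{\min}$

Let $p_{\min}$ and $p_{\max}$ be the extreme values of $p$ on $\Delta$. Define $p^{(r,s)}_{\min}$ as the supremum of those $\lambda$ for which $p-\lambda$ agrees on $\Delta$ with a member of $\mathcal C(r+d,s)$. These parameters interpolate between the Pólya bound and the semidefinite bound of [6].

**Corollary 3.1.** *Fix $\kappa\in(0,1)$, let $d$ be large and let $0\le s\le d^{1-\kappa}$. The form $p$ of Theorem 1.2, which has at most $d$ variables, satisfies*

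$$p_{\min}-p_{\min}^{(r,s)}\ge\frac{d\,e^s}7\,(p_{\max}-p_{\min})\quad\text{whenever } r+d\le\frac{c\,d^3}{(s+\log d)^2}.$$

**Proof.** Let $\lambda$ be feasible and $k:=s+\log d$. Apply Theorem 2.1(ii) to $p-\lambda$ and to the constant $1$. This gives $1/3\le\Lambda(p)\le e^{-k}(1+2|\lambda|)$, so $|\lambda|\ge e^k/7$. Since $\lambda\le p_{\min}\le1$, we must have $\lambda\le-de^s/7$. The claim follows because $0\le p\le1$ on $\Delta$. $\square$

The proof applies equally to $\mathcal C^+(r+d,s)$. Even an exact test for nonnegativity of the forms $\sigma_\beta$ would therefore not remove this error.

### 3.2. On the size of the coefficients

Theorem 2.2 of [6] bounds the range of the normalized coefficients of a form by the range of its values. Raising the degree makes these coefficients smaller. By Proposition 2.5, for $p\in\mathcal P_d$ and $N\ge8d$, the form $g=(\sum_ix_i)^{N-d}p$ satisfies $L_g\le\exp(10\lceil\sqrt{8d^3/N}\rceil)$. In the following range, perturbing $p$ can gain at most a constant factor in the exponent.

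**Corollary 3.2.** *Fix $\kappa\in(0,1)$. There is $c>0$ such that, for large $d$ and $d^{1+\kappa}\le N\le cd^3/\log^2d$, some $p\in\mathcal P_d$ has the following property. Every form $g$ of degree $N$ with $\|p-g\|\le1/3$ satisfies*

$$L_g\ge\tfrac17\exp\sqrt{cd^3/N}.$$

**Proof.** Apply Theorem 2.1 with $\kappa/2$ in place of $\kappa$ and with $k:=\sqrt{cd^3/N}$. Then $e^{-k}L_g\ge\Lambda(g)\ge\Lambda(p)-1/3\ge1/7$. $\square$

### 3.3. On the scope of the results

Our results concern growth in $d$, and do not affect the existence of a PTAS for each fixed $d$. The example is not explicit, since Proposition 2.2 is probabilistic. We have also not tried to optimize the dependence of $C_\varepsilon$ on $\varepsilon$.

Theorem 1.3 holds for all $s\le d$, whereas the matching lower bound is proved only for $s\le d^{1-\kappa}$. The restriction enters mainly in Step (1) of the proof of Theorem 2.1, where $na^{-\ell}$ must be small for a fixed $\ell$. We do not know whether Corollary 1.4 holds in the whole range $0\le s\le d$.
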